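# The Exact Convergence Rate of Bounded-Order Estimators of a Large Volatility Matrix under Noise and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Li and Tang proposed to estimate a large volatility matrix by truncating sub-sampled noisy increments. They stated an entrywise rate $n^{-1/6}$ and a dimension factor $p^{2/\alpha}$, where $\alpha$ is a moment index. We determine how far estimators of this type can go. We allow each diagonal entry to be any sum of functions of at most $k$ observations of its asset, with $k$ fixed, possibly randomized and hard thresholded. Suppose that the coefficients are bounded, the noise is sub-Gaussian, the jumps have activity $r\in[0,1]$, and $p/\gamma\le n^{\kappa}$ with $\kappa<(2-r)/4$. For small $\gamma$, the best worst-case maximal entry error at confidence $1-\gamma$ has exact order
$$
(p/\gamma)^{2/(4-r)}\big\{n^{-1/2}\log (p/\gamma)\big\}^{(2-r)/(4-r)} .
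$$
For $r=1$, fixed $\gamma$ and $p\ge2$, this is $n^{-1/6}p^{2/3}(\log p)^{1/3}$. The lower bound holds for equally spaced observations of Lévy processes with Gaussian noise. The upper bound holds for asynchronous data and is attained by a randomized quadratic estimator with no jump truncation.

**Keywords:** high-frequency data; minimax lower bound; jumps; sub-sampling; large integrated volatility matrix

**MSC:** 60G51; 62C20; 62G05; 62M09

## 1. Introduction

High-frequency records of many assets allow their integrated volatility matrix to be estimated over a single day. Such records contain micro-structural noise and jumps, and different assets trade at different times.

For continuous prices, noise can be handled by quadratic forms in the data. Examples are the two-scale [1], multi-scale [2], realized kernel [3] and pre-averaging [4] estimators, and the optimal rate is $n^{-1/4}$ [5]. Reference [6] thresholded a two-scale estimator to estimate a sparse $p\times p$ matrix. Reference [7] showed that the minimax rate for sparse matrices is governed by $n^{-1/4}\sqrt{\log p}$.

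Without noise, jumps can be removed by truncating increments [8], and minimax bounds in terms of the jump activity are given in [9]. With both noise and jumps, the successful methods first average a growing number of observations and then truncate [10–13]. In particular, [13] obtains the rate $n^{-1/4}\sqrt{\log p}$ under finitely many jumps and fourth moments.

Guo, Li and Tang [14] reverse these steps: they truncate raw sub-sampled increments and then average. Before thresholding, each entry of their estimator is a sum of functions of at most four observations. For jumps of finite variation, they state the entrywise rate $n^{-1/6}$ and a matrix rate governed by $n^{-1/6}p^{2/\alpha}$. Their estimator in fact diverges when the noise variance is fixed and positive (Remark 1). This leaves the question of what other truncation functions, scales or weights could achieve.

This paper answers that question for all sums of functions of boundedly many observations, in the range of dimensions given in the abstract. First, we prove a lower bound. At fixed confidence it exceeds the bounds of [5,7] by a power of $p$, and also by a power of $n$ when $r>0$. Second, we attain it by pre-averaging on a few randomly placed windows. Finally, we compare the result with [14]. At $r=1$ the exponent $1/6$ turns out to be optimal for this class, but $p^{2/\alpha}$ cannot be reduced below $p^{2/3}$, however many moments are finite.

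Our statistics are known in the study of computational barriers as functions of low coordinate degree [15], where they are analyzed through their first two moments. That analysis does not suffice here, because we bound error quantiles, as in [16], and impose no integrability on the functions. We instead reduce an arbitrary statistic of bounded order to a polynomial. The reduction is related to the randomization method in Chapter 10 of [17]. The closest restricted lower bound that we know is in [13]; it concerns heavy-tailed pre-averaged variables rather than jumps.

Section 2 describes the model and the data. Section 3 defines the class of estimators and the new estimator. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Methodology

### 2.1. Price Model

The log prices $\mathbf X=(X_1,\dots,X_p)^T$ form an Itô semimartingale with respect to a filtration $(\mathcal F_t)$:
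$$
\mathbf X(t)=\mathbf X(0)+\int_0^t\mathbf b(u)\,du+\int_0^t\sigma(u)^Td\mathbf B_u+\sum_{u\le t}\Delta\mathbf X(u),\qquad t\in[0,1]. \tag{1}
$$
The jump measure has compensator $dt\,F_t(dx)$. With $c=\sigma^T\sigma$, the target is $\Gamma=\int_0^1c(t)\,dt$. We fix constants $L\ge4$ and $r\in[0,1]$, and use the convention $0^0=0$.

### 2.2. Observed Data

Asset $i$ is observed at a finite deterministic set of times. At such a time $t$ we record
$$
Y_i(t)=X_i(t)+\epsilon_i(t). \tag{2}
$$

**Assumption 1.** The noises are mutually independent, independent of $\mathcal F_1$ and centered, and $E\exp(\epsilon_i(t)^2/L)\le2$.

## 3. The Estimators of the Large Volatility Matrix

A statistic has *order $k$* if it can be written as
$$
T=\sum_{|S|\le k}f_S(Y_S,U). \tag{3}
$$
Here $S$ ranges over sets of observations, the $f_S$ are arbitrary real measurable functions, and $U$ is an independent randomization. The functions may depend on $n$, $p$, the observation times and the confidence level.

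Let $\mathcal E_k$ be the class of matrix estimators $\hat\Gamma$ such that $\hat\Gamma_{ii}\in\{T_i,0\}$ for every $i$, where $T_i$ is a statistic of order $k$ computed from asset $i$. The assets may share $U$. The rule that chooses between $T_i$ and $0$ is unrestricted, as are the off-diagonal entries.

With deterministic tuning, the estimators of [1–4,6–8,14] belong to $\mathcal E_2$. Multipower variations of raw increments belong to some $\mathcal E_k$.

**Remark 1.** The diagonal estimator in Equation (11) of [14] uses $m\to\infty$ sub-sampled increments and a truncation level $u\to0$. Its truncated sum is at most $mu^2$. It then subtracts $2m\hat\eta_{ii}$, where $\hat\eta_{ii}$ converges to the noise variance. For a fixed positive noise variance it therefore tends to $-\infty$ in probability, and the final hard thresholding retains this value. We do not use the theorems of [14].

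We now construct an optimal member of $\mathcal E_2$. Given a failure probability $\gamma\le1/3$, put
$$
\gamma_*=\frac\gamma p,\qquad q=\log\frac1{\gamma_*},\qquad y=\Big(\frac{\gamma_*q}{\sqrt n}\Big)^{1/(4-r)},
$$
and define the rate
$$
\rho=\gamma_*^{-2/(4-r)}\Big(\frac q{\sqrt n}\Big)^{(2-r)/(4-r)}=\frac{y^{2-r}}{\gamma_*}=\frac q{y^2\sqrt n}. \tag{4}
$$

Let $N=\lfloor n/(2L)\rfloor$ and $m=\lfloor\sqrt N\rfloor$. In each cell $((a-1)/N,a/N]$, choose two observation times $t_{i,a}<t'_{i,a}$ of asset $i$. Assumption 4 below makes this possible. Define the pre-averaged increments
$$
\bar Y_{i,l}=\frac1m\sum_{a=1}^m\{Y_i(t_{i,l+m+a})-Y_i(t_{i,l+a})\},
$$
and define $\bar Y'_{i,l}$ in the same way from the times $t'_{i,a}$. Set
$$
K=\lceil4Lm/(\gamma_*y^r)\rceil,\qquad M=\lfloor N/K\rfloor-1 .
$$
Draw $l_1,\dots,l_M$ independently, with $l_v$ uniform on $\{(v-1)K,\dots,vK-1\}$. Our estimator is
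$$
\tilde\Gamma_{ij}=\frac{3K}{4m}\sum_{v=1}^M\big(\bar Y_{i,l_v}\bar Y'_{j,l_v}+\bar Y'_{i,l_v}\bar Y_{j,l_v}\big). \tag{5}
$$

**Remark 2.** Estimator (5) combines pre-averaging [4] with stratified Monte Carlo quadrature [18]. It does not detect jumps. Its windows cover a fraction of order $\gamma_*y^r$ of the day, so they usually miss every jump larger than $y$.

**Assumption 2.** For some $0\le\delta<1$, almost surely $\max_i\sum_j|\Gamma_{ij}|^\delta\le\pi(p)$, where $\pi(p)\ge2$.

Under this sparsity condition we use
$$
\hat\Gamma_{ij}=\tilde\Gamma_{ij}1(|\tilde\Gamma_{ij}|\ge\varpi). \tag{6}
$$

## 4. Asymptotic Properties

For matrices, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ denote the spectral, maximal row sum and Frobenius norms.

**Assumption 3.** For all $i$ and $t$,
$$
|b_i(t)|\le L,\qquad c_{ii}(t)\le L,\qquad\int(|x_i|^r\wedge1)F_t(dx)\le L .
$$

**Assumption 4.** Every interval $(t,t+L/n]\subset(0,1]$ contains an observation time of each asset.

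Assumption 3 is a coordinatewise, finite variation version of the class used in [9].

**Theorem 1.** *Let $k\ge1$ and $0<\kappa<(2-r)/4$. There are positive constants $c_0,\gamma_0,n_0$, depending only on $r,\kappa,k$, with the following property. Suppose that $n\ge n_0$, $\gamma\le\gamma_0$ and $p/\gamma\le n^\kappa$, and that all assets are observed at $1/n,2/n,\dots,1$. Then for every $\hat\Gamma\in\mathcal E_k$ there is a model satisfying Assumptions 1–4 in which*
$$
P\Big(\max_i|\hat\Gamma_{ii}-\Gamma_{ii}|>c_0\rho\Big)>\gamma. \tag{7}
$$
*In this model the assets are independent copies of a Lévy process, the noise is standard normal, and $\Gamma=\theta I_p$ with $1\le\theta\le2$.*

**Theorem 2.** *Let $0<\kappa<(2-r)/4$. There are constants $C_0,n_0$, depending only on $r,\kappa,L$, with the following property. Under Assumptions 1, 3 and 4, if $n\ge n_0$, $\gamma\le1/3$ and $p/\gamma\le n^\kappa$, then with probability at least $1-\gamma$,*
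$$
\max_{i,j}|\tilde\Gamma_{ij}-\Gamma_{ij}|\le C_0\rho. \tag{8}
$$
*If Assumption 2 also holds and $\varpi=2C_0\rho$, then on the same event*
$$
\|\hat\Gamma-\Gamma\|_2\le\|\hat\Gamma-\Gamma\|_\infty\le\pi(p)(3C_0\rho)^{1-\delta}. \tag{9}
$$

In this range, $\rho$ is therefore the exact worst-case rate over $\mathcal E_k$ for the maximal entry error, for every fixed $k\ge2$. It is also the exact rate in both operator norms when $\delta=0$ and $\pi(p)$ is bounded. For fixed $\gamma$ and $p\ge2$,
$$
\rho\asymp n^{-1/4}\sqrt{p\log p}\quad(r=0),\qquad\rho\asymp n^{-1/6}p^{2/3}(\log p)^{1/3}\quad(r=1).
$$
For one asset the rate is $n^{-(2-r)/(8-2r)}$, which is slower than $n^{-1/4}$ for every $r>0$.

**Remark 3.** Theorem 2 of [14] states the bound $O_P(\pi(p)[n^{-1/6}p^{2/\alpha}h_{n,p}]^{1-\delta})$, where $h_{n,p}\to\infty$ arbitrarily slowly. Under our assumptions, the critical value of $\alpha$ for this bound is $3(2-r)$.

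- If $\alpha<3(2-r)$ and $p\le n^{\alpha/12}$, comparing exponents gives $\rho=O(n^{-1/6}p^{2/\alpha})$ for fixed $\gamma$. Estimator (6) then attains the bound when $\gamma\to0$ slowly enough.
- If $\alpha>3(2-r)$, take $\delta=0$, $\pi(p)=2$ and $p=\lfloor n^{\kappa'}\rfloor$ with $\kappa'$ just below $(2-r)/4$. By Theorem 1, no sequence in $\mathcal E_k$ attains the bound uniformly.

**Remark 4.** Theorem 1 of [14] states that $E|\hat\Gamma_{ii}-\Gamma_{ii}|^\alpha\le Cn^{-\alpha/6}$ with $\alpha\ge2$. This would bound the error by $Cn^{-1/6}\gamma^{-1/2}$ at confidence $1-\gamma$. Take $p=1$ and $\gamma=n^{-\kappa}$ with $\kappa$ close to $(2-r)/4$. Then (7) shows that, for $r>2/3$, no sequence in $\mathcal E_k$ satisfies such a moment bound uniformly.

## 5. Proofs

Throughout, $C$ depends only on the parameters named in the theorem being proved, and $n$ is large. Since $\gamma_*\ge n^{-\kappa}$, we can fix $\nu=\nu(r,\kappa)\in(0,1/16)$ such that
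$$
\rho\le n^{-4\nu}. \tag{10}
$$
Lemmas 1 and 2 are stated and proved at the end of this section.

**Proof of Theorem 1.** Put
$$
s=n^{-\nu},\qquad\tau=n^{-\nu/2},\qquad D=\lceil8/\nu\rceil,\qquad d=kD .
$$
Let $\eta=\eta(d)$ be the constant of Lemma 2. We take $\gamma_0$ small in terms of $d$ and $\eta$.

The proof assigns to the estimator a weight for each time cell. These weights must average to one. Jumps force them to concentrate on a small set, while the diffusion and the noise prevent them from concentrating too much.

*Step 1: the models.* Let $y_j=2^jy$ for $0\le j\le j_*$, where $j_*$ is the largest index with $y_j\le s$. By (4) and (10), $j_*$ exists and is $O(\log n)$. Let $J$ be the sum of independent compound Poisson processes with rates $\lambda_j=4^{-j}y^{-r}$ and jump laws $N(0,y_j^2)$. Then
$$
\sum_j\lambda_jy_j^r\le2,\qquad\sum_j\lambda_jy_j^2=(j_*+1)y^{2-r}\le s^2. \tag{11}
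$$
Let $W,W'$ be Brownian motions such that $W,W',J$ are independent. Consider the $R=2(d+1)$ models
$$
X=W+uH,\qquad H\in\{sW',J\},\qquad u\in\{0,1/d,\dots,1\}, \tag{12}
$$
with standard normal noise. The integrated volatility is $\theta=1+u^2s^2$ if $H=sW'$, and $\theta=1$ if $H=J$. By (11), $p$ independent copies of any of these models satisfy Assumptions 1–4.

Suppose that $0<e\le\rho$ and that $P(\max_i|\hat\Gamma_{ii}-\theta|>e)\le\gamma$ in all $R$ models. It suffices to prove $e\ge\rho/C$.

*Step 2: reduction to one asset.* Since $\theta\ge1>e$, the same probability bound holds with $T_i$ in place of $\hat\Gamma_{ii}$. Fix a value of $U$ for which the failure probabilities of the $R$ models sum to at most $R\gamma\le1/2$.

The $T_i$ are now independent. If a union of independent events has probability $x\le1/2$, their probabilities sum to at most $-\log(1-x)\le2x$. Hence some $T=T_i$ satisfies
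$$
\sum_{\text{models}}P(|T-\theta|>e)\le2R\gamma_*. \tag{13}
$$

*Step 3: reduction to a polynomial.* Split $\{1,\dots,n\}$ into consecutive *long blocks* with lengths in $[n^{1-2\nu},3n^{1-2\nu}]$. Split each long block into consecutive *short blocks* $\mathcal I$ with lengths in $[\sqrt n,3\sqrt n]$. Let $\Pi$ be the orthogonal projection that averages over each long block, and let $S$ be the partial sum matrix, $(Sx)_a=\sum_{t\le a}x_t$.

We identify a process with its values on the observation grid. Write $W=S\xi$ with $\xi\sim N(0,I/n)$, and put
$$
\bar x=S\Pi\xi,\qquad Z=S(I-\Pi)\xi,\qquad h=Z+uH .
$$
Then $Y=\bar x+h+\epsilon$, and the three terms are independent.

Each $Z_a$ has variance at most $3s^2$. By (11),
$$
E\exp(\pm J(t)/s)\le\exp\Big(\sum_j\lambda_jy_j^2/s^2\Big)\le3 .
$$
Therefore $E\exp(\pm h_a/s)\le C$, and $P(\|h\|_\infty>\tau)\le n^{-2}$.

Take $z,z',\beta,\Omega$ from Lemma 1, independent of the processes. For $\omega\in\{-1,1\}^n$, put $f(\omega)=T(\bar x+z^\omega)-1$. By (3), $f$ is a multilinear polynomial of degree at most $k$, and its mean under $P_\beta$ is $f(\beta)$. On $\Omega$, define
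$$
\phi_\theta(h)=P_{\beta(h)}(|f-(\theta-1)|>e)\quad\text{if }\|h\|_\infty\le\tau,
$$
and $\phi_\theta(h)=1$ otherwise. Lemma 1 and (13) give $\sum_{\text{models}}E[1_\Omega\phi_\theta(h)]\le C\gamma_*$.

With probability tending to one, $\Omega$ holds and $\sum_{a\in\mathcal I}(z_a-z_a')^2\le3|\mathcal I|$ for every short block. We can therefore fix $(\bar x,z,z')$ with these two properties such that
$$
\sum_{\text{models}}E\phi_\theta(h)\le C\gamma_*, \tag{14}
$$
where the expectation is now over $h$ alone.

The function $G(h)=f(\beta(h))$ is now a deterministic polynomial of degree at most $d$. By Lemma 2(a), $\phi_\theta(h)\le\eta$ implies $|G(h)-(\theta-1)|\le2e$. Thus, in each model,
$$
P\big(|G(Z+uH)-(\theta-1)|>2e\big)\le C\gamma_*. \tag{15}
$$
Define
$$
A=\tfrac12S^TE[\nabla^2G(Z)]S,\qquad A^\circ=(I-\Pi)A(I-\Pi),\qquad\psi_t=A_{tt},\qquad\psi^\circ_t=A^\circ_{tt},
$$
and let $\mu$ be the uniform probability on $\{1,\dots,n\}$.

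*Step 4: the weights average to one.* The coefficient of $u^2$ in $G(Z+uH)$ is $Q=\frac12H^T\nabla^2G(Z)H$. It is a fixed linear combination of the values at the $d+1$ points in (12). Hence (15) gives
$$
P(|Q-s^2|>Ce)\le C\gamma_*\quad(H=sW'),\qquad P(|Q|>Ce)\le C\gamma_*\quad(H=J). \tag{16}
$$
If $H=S\zeta$, then $E[Q\mid H]=\zeta^TA\zeta$.

For $H=sW'$, Lemma 2(a) and Jensen's inequality give $\|\zeta^TA\zeta-s^2\|_{L^2}\le Ce$, where $\zeta\sim N(0,s^2I/n)$. Computing the mean and the variance, we obtain
$$
\Big|\int\psi\,d\mu-1\Big|+\frac{\|A\|_F}n\le\frac{Ce}{s^2}. \tag{17}
$$
For any matrix $B$, the Cauchy–Schwarz inequality gives $\sum_t(\Pi B)_{tt}^2\le n^{2\nu-1}\|B\|_F^2$. Since $A-A^\circ=\Pi A+(\Pi A(I-\Pi))^T$, it follows from (10) and (17) that
$$
\|\psi-\psi^\circ\|_{L^2(\mu)}\le Cn^\nu e/s^2\le Cn^{-\nu}. \tag{18}
$$

*Step 5: the constraint from jumps.* Take $H=J$, and condition on the jump times and their scale indices $j$. Then $Q$ is a Gaussian polynomial. The $\zeta_t$ are independent centered normal variables, and the variance $V_t$ of $\zeta_t$ is the sum of $y_j^2$ over the jumps in cell $t$.

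By (16), outside an event of probability $C\gamma_*$, the conditional probability of $|Q|>Ce$ is at most $\eta$. In that case Lemma 2(a) and Jensen's inequality give
$$
2\sum_tV_t^2\psi_t^2\le\operatorname{Var}(\zeta^TA\zeta)\le C_1^2e^2
$$
for a constant $C_1$, where the variance is conditional.

Put $\Lambda=C_1e/y^2$. With probability at least $1-C\gamma_*$, then, no jump of any scale $j$ falls in a cell where $|\psi_t|>4^{-j}\Lambda$. The number of such jumps is Poisson, so
$$
\sum_j\lambda_j\,\mu(|\psi|>4^{-j}\Lambda)\le C\gamma_* .
$$
We also have the pointwise bound
$$
|\psi|\wedge\Lambda\le4^{-j_*}\Lambda+4\Lambda\sum_{j=0}^{j_*}4^{-j}1(|\psi|>4^{-j}\Lambda).
$$
Integrating it and using $y_{j_*}>s/2$ yields
$$
\int(|\psi|\wedge\Lambda)\,d\mu\le\frac{Ce}{s^2}+Ce\gamma_*y^{r-2}. \tag{19}
$$

*Step 6: the constraint from the diffusion and the noise.* We show that
$$
\int(\psi^\circ)^2d\mu\le Ce^2\sqrt n/q. \tag{20}
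$$
The entropy inequality $P'(B)\log(1/P(B))\le\mathrm{KL}(P'\|P)+\log2$ gives, for small $\gamma_0$,
$$
P(B)\le\sqrt{\gamma_*}\ \text{ and }\ \mathrm{KL}(P'\|P)\le\eta q/4\quad\Longrightarrow\quad P'(B)\le\eta. \tag{21}
$$
We also use that a polynomial of degree at most $d$ which is bounded by $b$ on $[0,1]$ has coefficients bounded by $Cb$.

First, we perturb the diffusion. Let $\Phi(x)=G(S(I-\Pi)x/\sqrt n)$. By (15) with $u=0$, the event $|\Phi|>2e$ has probability at most $\sqrt{\gamma_*}$ under $N(0,I)$.

Let $V$ be positive semidefinite with $\|V\|_F^2\le\eta q$. For $0\le t\le1$, the divergence of $N(0,I+tV)$ from $N(0,I)$ is at most $\|V\|_F^2/4$. By (21) and Lemma 2(a), the mean of $\Phi$ under $N(0,I+tV)$ is at most $4e$ in absolute value. This mean is a polynomial in $t$ with linear coefficient $\operatorname{tr}(VA^\circ)/n$. Taking $V$ proportional to the positive part and then to the negative part of $A^\circ$ gives
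$$
\|A^\circ\|_F\le Cne/\sqrt q. \tag{22}
$$

Second, we perturb the signs. Define the norm
$$
\mathcal N(g)=\Big\{\sum_{\mathcal I}\Big(\sum_{a\in\mathcal I}|g_a|\Big)^2\Big\}^{1/2}. \tag{23}
$$
By (14), $\phi_1(Z)\le\sqrt{\gamma_*}$ with probability at least $1-\eta$. Fix such a $Z$; in particular $\|Z\|_\infty\le\tau$. Let $\dot\beta_a$ be the derivative of $\beta_a$ at $Z_a$. Lemma 1 and our choice of $z,z'$ give $\sum_{a\in\mathcal I}\dot\beta_a^2\le24\sqrt n$.

For any $w$ with $\sum_{\mathcal I}\max_{a\in\mathcal I}w_a^2\le1$, put
$$
v_a=\Big(\frac{\eta q}{192\sqrt n}\Big)^{1/2}w_a\dot\beta_a .
$$
Then $\|v\|_2^2\le\eta q/8$ and $\|v\|_\infty\le1/4$. For $0\le t\le1$,
$$
\mathrm{KL}(P_{\beta(Z)+tv}\|P_{\beta(Z)})\le\sum_a\frac{v_a^2}{1-\beta_a(Z_a)^2}\le\frac{\eta q}4 .
$$
By (21) and Lemma 2(a), $|f(\beta(Z)+tv)|\le2e$ on $[0,1]$. The linear coefficient in $t$ therefore satisfies $|\nabla f(\beta(Z))\cdot v|\le Ce$.

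Since $\partial_aG=\dot\beta_a\,\partial_af$, maximizing over $w$ gives $\mathcal N(\nabla G(Z))\le Cen^{1/4}/\sqrt q$. By Lemma 2(b), the numbers $g_a=\|\partial_aG(Z)\|_{L^2}$ satisfy
$$
\mathcal N(g)\le Cen^{1/4}/\sqrt q. \tag{24}
$$

Finally, we combine (22) and (24). Gaussian integration by parts and Bessel's inequality show that row $a$ of $E[\nabla^2G(Z)]S(I-\Pi)$ has Euclidean norm at most $\sqrt n\,g_a$. If $a$ and $a+1$ lie in the same long block, this row equals $2(A^\circ_{a,\cdot}-A^\circ_{a+1,\cdot})$. For $t\in\mathcal I$,
$$
|A^\circ_{tt}|\le\Big\{\frac1{|\mathcal I|}\sum_{a\in\mathcal I}(A^\circ_{at})^2\Big\}^{1/2}+\sum_{a:\ a,\,a+1\in\mathcal I}|A^\circ_{at}-A^\circ_{a+1,t}| .
$$
Minkowski's inequality now gives
$$
\Big\{\sum_t(\psi^\circ_t)^2\Big\}^{1/2}\le n^{-1/4}\|A^\circ\|_F+\sqrt n\,\mathcal N(g)\le Cen^{3/4}/\sqrt q,
$$
which is (20).

*Step 7: conclusion.* Pointwise,
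$$
|\psi|\le2|\psi-\psi^\circ|+(|\psi|\wedge\Lambda)+(\psi^\circ)^2/\Lambda .
$$
We integrate this and apply (17)–(20), (10) and (4):
$$
1\le Cn^{-\nu}+Ce\Big(\gamma_*y^{r-2}+\frac{y^2\sqrt n}q\Big)=Cn^{-\nu}+\frac{2Ce}\rho .
$$
For large $n$ this gives $e\ge\rho/(4C)$. $\square$

**Proof of Theorem 2.** Let $\Delta=2m/N\asymp n^{-1/2}$ be the length of the window $\mathcal W_l=(l/N,(l+2m)/N]$. By (4) and (10),
$$
M\asymp\frac q{\rho^2},\qquad\frac Km\asymp\frac1{M\Delta},\qquad M\Delta\le\frac{\gamma_*y^r}{2L},\qquad\frac{y^2}{M\Delta}\asymp\rho. \tag{25}
$$
The price part of $\bar Y_{i,l}$ is $\int w_{i,l}\,dX_i$, where
$$
w_{i,l}(t)=\frac1m\#\{1\le a\le m:\ t_{i,l+a}<t\le t_{i,l+m+a}\}.
$$
This function takes values in $[0,1]$ and vanishes outside $\mathcal W_l$. It equals $g((Nt-l)/m)+O(1/m)$, where $g(x)=(x\wedge(2-x))_+$. The same holds for the weight $w'_{i,l}$ of $\bar Y'_{i,l}$.

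Write $\bar Y_{i,l_v}=\chi_{i,v}+J_{i,v}$, where $J_{i,v}$ is the contribution of the jumps, and decompose $\bar Y'_{i,l_v}$ in the same way.

*Quadrature.* Put
$$
\Gamma^*_{ij}=\frac{3K}{2m}\sum_v\int w_{i,l_v}w'_{j,l_v}c_{ij}\,dt .
$$
Given $\mathcal F_1$, this is a sum of independent terms bounded by $C/M$. Its conditional mean is the integral of $c_{ij}$ against $\frac3{2m}\sum_{l<MK}w_{i,l}w'_{j,l}$. This weight is bounded. Since $\int g^2=2/3$, it equals $1+O(1/m)$ outside a set of length $O(1/M)$. As $M\le Cm$, Hoeffding's inequality gives, for $x\ge1$,
$$
P\big(|\Gamma^*_{ij}-\Gamma_{ij}|>C\sqrt{x/M}\big)\le2\exp(-x). \tag{26}
$$

*Continuous part and noise.* Condition on the $l_v$. Given the past at the start of window $v$, the variables $\chi_{i,v}$ and $\chi'_{j,v}$ have sub-Gaussian norms at most $C\sqrt\Delta$. They use distinct noises, even when $i=j$, and their drifts are at most $L\Delta$. Hence
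$$
\chi_{i,v}\chi'_{j,v}-\int w_{i,l_v}w'_{j,l_v}c_{ij}\,dt
$$
has conditional mean $O(\Delta^{3/2})$ and conditional sub-exponential norm at most $C\Delta$.

Windows whose indices have the same parity are disjoint. We apply the martingale Bernstein inequality to each parity and use $\Delta\le1/M$ to obtain
$$
P\Big(\Big|\frac{3K}{2m}\sum_v\chi_{i,v}\chi'_{j,v}-\Gamma^*_{ij}\Big|>C\Big(\sqrt{\frac xM}+\frac xM\Big)\Big)\le4\exp(-x). \tag{27}
$$
Take $x$ to be a large constant multiple of $q$. By (25), the errors in (26) and (27) are at most $C\rho$ for all $i,j$, outside an event of probability $\gamma/4$.

*Jumps.* Let $\Xi_i=\sum_v\sum_{t\in\mathcal W_{l_v}}|\Delta X_i(t)|$. Since $r\le1$ and $y\le1$, we have $1\wedge(|x|/y)\le y^{-r}(|x|^r\wedge1)$. Therefore
$$
P(\Xi_i>y)\le E\sum_v\sum_{t\in\mathcal W_{l_v}}\Big(1\wedge\frac{|\Delta X_i(t)|}y\Big)\le LM\Delta y^{-r}\le\frac{\gamma_*}2 .
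$$
Thus $\max_i\Xi_i\le y$ outside an event of probability $\gamma/2$.

Outside an event of probability $1/n\le\gamma/4$, all $|\chi_{i,v}|$ and $|\chi'_{i,v}|$ are at most $C\sqrt{\Delta\log n}$. This is at most $y$, because $y^2/\Delta\asymp q/\rho\ge n^{4\nu}$. The terms of (5) that contain a jump therefore total at most $Cy^2/(M\Delta)\le C\rho$. Averaging over the pairs $(i,j)$ and $(j,i)$ proves (8).

*Thresholding.* We use the argument of [19]. On the event (8),
$$
|\hat\Gamma_{ij}-\Gamma_{ij}|\le|\Gamma_{ij}|\wedge(3C_0\rho)\le|\Gamma_{ij}|^\delta(3C_0\rho)^{1-\delta}.
$$
Summing over $j$ and using symmetry gives (9). $\square$

For $\beta\in[-1,1]^n$, let $P_\beta$ be the law of independent signs $\omega_a$ with means $\beta_a$. Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials.

**Lemma 1.** *Let $\tau=n^{-\nu/2}$ and $D=\lceil8/\nu\rceil$. Let $z_a,z_a'$, $1\le a\le n$, be independent standard normal variables, and let $\Omega$ be the event that all of them lie in $[-\log n,\log n]$. Put $z^\omega_a=z_a$ if $\omega_a=1$ and $z_a^\omega=z'_a$ otherwise. Define*
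$$
\beta_a(x)=\sum_{j=1}^D\frac{x^j}{j!}\{\mathrm{He}_j(z_a)-\mathrm{He}_j(z'_a)\},\qquad\beta(h)=(\beta_a(h_a))_{a\le n}.
$$
*For large $n$, on $\Omega$ and for $|x|\le\tau$, we have $|\beta_a(x)|\le1/4$ and $|\dot\beta_a(x)|\le|z_a-z_a'|+1$. Moreover, if $\|h\|_\infty\le\tau$, $B\subset\mathbb R^n$ is Borel and $\epsilon\sim N(0,I)$, then*
$$
E\big[1_\Omega P_{\beta(h)}(z^\omega\in B)\big]\le P(h+\epsilon\in B)+n^{-2}. \tag{28}
$$

**Proof of Lemma 1.** The first two bounds follow from $|\mathrm{He}_j(z)|\le C(\log n)^j$ for $|z|\le\log n$ and $j\le D$.

Let $\ell_x=\sum_{j=1}^Dx^j\mathrm{He}_j/j!$. Since $E\ell_x(z_a)=0$, every bounded Borel function $g$ satisfies
$$
E\Big[\frac{1+\beta_a(x)}2g(z_a)+\frac{1-\beta_a(x)}2g(z'_a)\Big]=E[(1+\ell_x(z_a))g(z_a)] .
$$
The likelihood ratio of $N(x,1)$ to $N(0,1)$ is $\sum_{j\ge0}x^j\mathrm{He}_j/j!$. For $|x|\le\tau$, its $L^2$ distance from $1+\ell_x$ is at most $2\tau^{D+1}\le2n^{-4}$.

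Inserting the indicator of $|z_a|\vee|z_a'|\le\log n$ on the left changes the signed measure by at most $C\exp(-(\log n)^2/4)$ in total variation, by the Cauchy–Schwarz inequality. The result is a sub-probability measure within $n^{-3}$ of $N(x,1)$. The left side of (28) is the product of these $n$ measures evaluated at $B$. Replacing the factors one at a time proves (28). $\square$

**Lemma 2.** *For each $d$ there are $\eta\in(0,1/2)$ and $C_d<\infty$ with the following properties.*

*(a) Let $g$ be a polynomial of degree at most $d$ in a Gaussian vector, or in independent signs with means in $[-1/2,1/2]$. If $P(|g|>b)\le\eta$, then $\|g\|_{L^2}\le2b$.*

*(b) Let $g=(g_a)$ be a vector of polynomials of degree at most $d$ in a Gaussian vector, and let $\mathcal N$ be the norm (23). If $P(\mathcal N(g)>b)\le\eta$, then $\mathcal N((\|g_a\|_{L^2})_a)\le C_db$.*

**Proof of Lemma 2.** In both settings of (a), the hypercontractive inequality states that $\|g\|_{L^4}\le C\|g\|_{L^2}$, with $C$ depending only on $d$ ([17], Chapters 9–11). For $g\ne0$, the Paley–Zygmund inequality then bounds $P(|g|>\|g\|_{L^2}/2)$ below by a positive constant. Any smaller $\eta$ gives (a).

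By Hölder's inequality, we also have $\|g_a\|_{L^2}\le C\|g_a\|_{L^1}$. The inequalities of Minkowski and Jensen give
$$
\|\mathcal N(g)\|_{L^2}\le\mathcal N((\|g_a\|_{L^2})_a)\le C\,\mathcal N((E|g_a|)_a)\le C\,E\mathcal N(g).
$$
For small $\eta$, the Paley–Zygmund inequality yields $E\mathcal N(g)\le2b$, which proves (b). $\square$

## 6. Conclusions

We found the exact rate of bounded-order estimators of a large volatility matrix in the maximal entry error, including its dependence on the dimension and the confidence level. The result assumes bounded coefficients, sub-Gaussian noise, jump activity $r\le1$, small $\gamma$, and $p/\gamma\le n^\kappa$ with $\kappa<(2-r)/4$. In this range, no truncation of raw increments improves on the rate of a quadratic estimator that uses a small part of the day. To obtain logarithmic dependence on $p$, as in [13], one must leave the classes $\mathcal E_k$.

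Two questions remain open. First, our lower bound uses diagonal matrices, so it does not determine the operator norm rate when $\delta>0$ or $\pi(p)\to\infty$. Second, the tuning of (5) uses $r$ and $L$, and we do not know whether an estimator of bounded order can adapt to them.
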